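# Short Proofs of Schnabel's Conditions for Q-Superlinear Convergence of the Self-Scaling BFGS Method

Claude

*Autonomous unpublished manuscript*

## Abstract

The self-scaling BFGS method multiplies its inverse Hessian approximation by a scalar $\gamma_i$ before each update. Schnabel showed that, near a minimizer with positive definite Hessian and under the usual Lipschitz and starting assumptions, it converges Q-superlinearly if $\sum|\gamma_i-1|$ is small. He also proved a necessary condition for unit steps on a two-dimensional quadratic, with updates along nearly repeated directions skipped: a subsequence containing at least every second $\gamma_i$ must tend to 1. We give short, self-contained proofs of both results. Necessity follows from inverting one $2\times2$ matrix, without computing the trajectory or assuming bounded approximations. Sufficiency follows from a single estimate, which allows any finite bound on $\sum|\log\gamma_i|$ for positive $\gamma_i$ if the starting point is close enough. The same estimate gives the superlinear rate of the line search method on convex functions. An example shows that necessity fails without the skipping rule.

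## 1. Introduction

We consider quasi-Newton methods for the problem

$$\min_{x\in R^n} f(x).$$

Writing $g_i=\nabla f(x_i)$, such a method takes the steps

$$x_{i+1}=x_i-\lambda_iH_ig_i,\qquad \lambda_i>0, \tag{1.1}$$

where the symmetric matrix $H_i$ approximates the inverse Hessian. The choice $\lambda_i\equiv1$ is called direct prediction. Let $s_i=x_{i+1}-x_i$ and $y_i=g_{i+1}-g_i$. The self-scaling BFGS update of Oren and Luenberger [9] applies the BFGS formula to $\gamma_iH_i$. In product form it is

$$H_{i+1}=\gamma_iV_i^TH_iV_i+\frac{s_is_i^T}{s_i^Ty_i},\qquad V_i=I-\frac{y_is_i^T}{s_i^Ty_i}. \tag{1.2}$$

Since $V_i$ annihilates $y_i$ and fixes every vector orthogonal to $s_i$,

$$H_{i+1}y_i=s_i,\qquad\qquad z^TH_{i+1}z=\gamma_i\,z^TH_iz\quad\text{if } z^Ts_i=0. \tag{1.3}$$

The question is which scalings permit Q-superlinear convergence to a minimizer $x_*$, meaning $\|x_{i+1}-x_*\|/\|x_i-x_*\|\to0$. Here $\|\cdot\|$ is the Euclidean norm or its induced matrix norm. We use the following assumptions.

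**(A1)** $f$ is twice continuously differentiable near $x_*$, $\nabla f(x_*)=0$, and $A=\nabla^2f(x_*)$ is positive definite.

**(A2)** For some $\ell\ge0$, $\|\nabla^2f(x)-A\|\le\ell\|x-x_*\|$ for all $x$ near $x_*$.

The main result of Schnabel [14] has two halves.

*Sufficiency* [14, Theorems 2.2 and 2.3]. Under (A1) and (A2), direct prediction converges Q-superlinearly if $x_0$ is near $x_*$, $H_0$ is near $A^{-1}$, and $\sum|\gamma_i-1|$ is small. In Powell's setting [11] of a convex function and a line search, it is enough that the $\gamma_i$ be positive and the sum finite.

*Necessity* [14, Theorem 3.1]. Suppose that direct prediction is used, and that the update is skipped when the step is nearly parallel to the step of the last update. Then on a certain quadratic in two variables, a nonterminating run converges Q-superlinearly only if $\gamma_i\to1$ along a subsequence containing at least every second index.

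Nocedal and Yuan [8] later showed that the particular scaling of Oren and Luenberger can require step lengths far from 1 for superlinear convergence. Al-Baali [1] established global and superlinear convergence for a restricted class of self-scaling methods. For necessity with arbitrary $\gamma_i$, the only earlier proof known to us is the trigonometric calculation in [14].

In Section 2 we prove sufficiency, and in Section 3 necessity. Neither section quotes a convergence theorem. In Section 4 we compare the proofs with earlier ones and credit the ideas they borrow. Section 5 is a summary.

## 2. Sufficient conditions for Q-superlinear convergence

In this section a run stops if it reaches a minimizer, and we count this as Q-superlinear convergence. The proofs therefore treat only runs that do not stop.

The change of variables $x\mapsto A^{1/2}(x-x_*)$, $H\mapsto A^{1/2}HA^{1/2}$ preserves (1.1), (1.2), the line search conditions used below, and Q-superlinear convergence. So whenever (A1) and (A2) hold, we may take

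$$x_*=0,\qquad A=I,$$

and fix $\rho>0$ such that $\ell\rho\le1/2$ and both assumptions hold on the ball $\|x\|\le\rho$.

We write $\|\cdot\|_F$ for the Frobenius norm and $\preceq$ for the positive semidefinite order. For positive definite $M$, let $d(M)=\|\log M\|$. This is the least $t\ge0$ with $e^{-t}I\preceq M\preceq e^tI$.

Both convergence theorems rest on the following estimate for the error ratio of a unit step,

$$r_i=\frac{\|x_i-H_ig_i\|}{\|x_i\|}.$$

Its proof first confines the matrices to a compact set. On that set, the mean value theorem accounts both for the scaling and for the variation of the Hessian.

**Lemma 2.1** Assume (A1) and (A2), normalized as above. For every $S>0$ there is a constant $K$ with the following property. Let $x_0,\dots,x_k\ne0$ be generated by (1.1) and (1.2), with $H_0$ positive definite, $\lambda_i>0$ and $\gamma_i>0$. Suppose that

$$d(H_0)+\sum_{i<k}|\log\gamma_i|\le S,\qquad \sum_{i\le k}\|x_i\|\le\rho. \tag{2.1}$$

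Then $H_0,\dots,H_k$ are well defined and positive definite, and $\sum_{i\le k}r_i^2\le K$.

*Proof:* We have $y_i=G_is_i$, where $G_i=\int_0^1\nabla^2f(x_i+\tau s_i)\,d\tau$. By (A2),

$$\|g_i-x_i\|\le\ell\|x_i\|^2\le\tfrac12\|x_i\|,\qquad \|G_i-I\|\le\tfrac{\ell}{2}\big(\|x_i\|+\|x_{i+1}\|\big)\le\tfrac12. \tag{2.2}$$

Thus $g_i\ne0$, $G_i$ is positive definite, and $d(G_i)\le2\|G_i-I\|$. Put $\eta_i=|\log\gamma_i|+2d(G_i)$ and $T=S+2$. Then

$$d(H_0)+\sum_{i<k}\eta_i\le S+4\ell\rho\le T.$$

Suppose that $H_i$ is positive definite and $i<k$. Then $s_i\ne0$ and $s_i^Ty_i>0$, so $H_{i+1}$ is defined. With $t=\exp\big(d(H_i)+|\log\gamma_i|+d(G_i)\big)\ge1$, we have

$$t^{-1}G_i^{-1}\preceq\gamma_iH_i\preceq t\,G_i^{-1}.$$

Multiply by $V_i^T$ on the left and $V_i$ on the right, and add $s_is_i^T/s_i^Ty_i$. Since $V_i^TG_i^{-1}V_i=G_i^{-1}-s_is_i^T/s_i^Ty_i$ and $t\ge1$, this gives

$$t^{-1}G_i^{-1}\preceq H_{i+1}\preceq t\,G_i^{-1}.$$

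Hence $H_{i+1}$ is positive definite and $d(H_{i+1})\le d(H_i)+\eta_i$. By induction,

$$d(H_i)\le T\qquad(0\le i\le k). \tag{2.3}$$

Now let $E_i=H_i-I$, $u_i=s_i/\|s_i\|$ and $P_i=I-u_iu_i^T$. By (1.2), $\|E_{i+1}\|_F^2$ is a fixed smooth function of $(\log\gamma_i,\log G_i,H_i,u_i)$. These arguments lie in the compact set

$$|\log\gamma|\le T,\qquad\|\log G\|\le T,\qquad\|H\|\le e^T,\qquad\|u\|=1.$$

If the first two arguments are replaced by zero, $E_{i+1}$ becomes $P_iE_iP_i$. The mean value theorem in those two arguments therefore gives a constant $C=C(T,n)$ with

$$\|E_{i+1}\|_F^2\le\|P_iE_iP_i\|_F^2+C\eta_i\le\|E_iP_i\|_F^2+C\eta_i=\|E_i\|_F^2-\|E_iu_i\|^2+C\eta_i .$$

Let $u_k$ be a unit vector along $H_kg_k$. Summing over $i<k$ and using $\|E_ku_k\|\le\|E_k\|_F$, we obtain

$$\sum_{i\le k}\|E_iu_i\|^2\le ne^{2T}+CT. \tag{2.4}$$

Finally, $x_i-H_ig_i=(x_i-g_i)-H_i^{-1}E_i(H_ig_i)$, and $H_ig_i$ is parallel to $u_i$. By (2.2) and (2.3),

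$$r_i\le\ell\|x_i\|+2e^{2T}\|E_iu_i\|.$$

Squaring and summing, with (2.1) and (2.4), proves the lemma. ∎

For direct prediction, a bound on $\sum r_i^2$ in turn bounds $\sum\|x_i\|$. One induction therefore proves convergence and its rate together.

**Theorem 2.2** Assume (A1) and (A2). For every $S>0$ there is an $\varepsilon>0$ such that, if $H_0$ is positive definite, all $\gamma_i>0$, and

$$d(A^{1/2}H_0A^{1/2})+\sum_{i=0}^\infty|\log\gamma_i|\le S,\qquad\|x_0-x_*\|\le\varepsilon,$$

then direct prediction with update (1.2) is well defined and converges Q-superlinearly to $x_*$.

*Proof:* Normalize, take $K$ from Lemma 2.1, and set

$$M=1+\sum_{j\ge1}(K/j)^{j/2}<\infty,\qquad\varepsilon=\rho/M.$$

We claim that $\sum_{i\le k}\|x_i\|\le\rho$ for every $k$. This holds for $k=0$. If it holds for $k$, the lemma shows that $x_{k+1}$ is defined and $\sum_{i\le k}r_i^2\le K$. Here $r_i=\|x_{i+1}\|/\|x_i\|$, so the arithmetic-geometric mean inequality gives

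$$\|x_j\|=r_0\cdots r_{j-1}\|x_0\|\le(K/j)^{j/2}\|x_0\|\qquad(1\le j\le k+1).$$

Hence $\sum_{j\le k+1}\|x_j\|\le M\varepsilon=\rho$, proving the claim. It follows that $\sum_{i=0}^\infty r_i^2\le K$, so $r_i\to0$. ∎

Theorem 2.2 of [14] asserts this conclusion for symmetric $H_0$ with $\|A^{1/2}H_0A^{1/2}-I\|_F\le\delta$ and $\sum|\gamma_i-1|\le\sigma$, for some positive $\varepsilon,\delta,\sigma$. It follows on taking $\delta=\sigma=1/2$ and $S=2$.

We turn to the line search method, in which $\lambda_i$ satisfies

$$f(x_{i+1})\le f(x_i)+\beta_1g_i^Ts_i,\qquad g_{i+1}^Ts_i\ge\beta_2g_i^Ts_i, \tag{2.5}$$

with $0<\beta_1<\beta_2<1$ and $\beta_1<1/2$. To apply Lemma 2.1 we need only $\sum\|x_i\|<\infty$. Powell's trace and determinant argument supplies this, and we include it for completeness.

**Theorem 2.3** Let $f$ be convex, let $D=\{x:f(x)\le f(x_0)\}$ be bounded, and let $f$ be twice continuously differentiable on $D$. Let $H_0$ be positive definite, and let all products $\Gamma_i=\gamma_0\cdots\gamma_{i-1}$, with $\Gamma_0=1$, lie in an interval $[\gamma_{\min},\gamma_{\max}]\subset(0,\infty)$.

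(a) The iteration (1.1), (1.2), (2.5) is well defined and $f(x_i)\to\min f$. In particular, $x_i$ converges to the minimizer if it is unique.

(b) Suppose also that a minimizer $x_*$ satisfies (A1) and (A2), that $\sum|\gamma_i-1|<\infty$, and that $\lambda_i=1$ is used whenever it satisfies (2.5). Then $x_i\to x_*$ Q-superlinearly.

*Proof:* (a) If $H_i$ is positive definite, $-H_ig_i$ is a descent direction. Since $f$ is bounded below, there is a first positive step length at which the first condition in (2.5) is an equality. The mean value theorem gives a shorter one satisfying both conditions. Any step satisfying (2.5) stays in $D$ and has

$$s_i^Ty_i\ge(1-\beta_2)|g_i^Ts_i|>0,$$

so $H_{i+1}$ is positive definite by (1.2). Also $0\preceq G_i\preceq LI$, where $L=\max_D\|\nabla^2f\|$, so $\|y_i\|^2\le L\,s_i^Ty_i$.

Put $B_i=\Gamma_iH_i^{-1}$. Inverting (1.2) gives

$$B_{i+1}=B_i-\frac{B_is_is_i^TB_i}{s_i^TB_is_i}+\Gamma_{i+1}\frac{y_iy_i^T}{s_i^Ty_i}.$$

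Define

$$a_i=\frac{\|B_is_i\|^2}{s_i^TB_is_i},\qquad b_i=\frac{\Gamma_{i+1}\,s_i^Ty_i}{s_i^TB_is_i},\qquad \Delta_i=f(x_i)-\min f.$$

Then $\operatorname{tr}B_{i+1}\le\operatorname{tr}B_i-a_i+\gamma_{\max}L$ and $\det B_{i+1}=b_i\det B_i$. The latter is the identity $\det(I-ww^T+vv^T)=(w^Tv)^2$, for $\|w\|=1$, applied to $B_i^{-1/2}B_{i+1}B_i^{-1/2}$. Since $a_i\ge\log a_i$, the positive function $\psi(B)=\operatorname{tr}B-\log\det B$ satisfies

$$0<\psi(B_k)\le\psi(B_0)+k\gamma_{\max}L-\sum_{i<k}\log(a_ib_i).$$

Since $B_is_i$ is parallel to $g_i$, (2.5) gives

$$a_ib_i=\frac{\Gamma_{i+1}\|g_i\|^2\,s_i^Ty_i}{(g_i^Ts_i)^2}\ge\gamma_{\min}\beta_1(1-\beta_2)\frac{\|g_i\|^2}{\Delta_i-\Delta_{i+1}}.$$

Consequently there is a $c>0$ such that

$$\prod_{i<k}\frac{\Delta_i-\Delta_{i+1}}{\|g_i\|^2}\ge c^k\qquad(k\ge1). \tag{2.6}$$

The numerators tend to zero, so $\inf\|g_i\|=0$. By convexity $\Delta_i\le\|g_i\|\operatorname{diam}D$. As $\Delta_i$ decreases, it tends to zero.

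(b) By convexity and (A1), the minimizer is unique. After normalizing we have $x_i\to0$, $\Delta_i/\|x_i\|^2\to1/2$ and $\|g_i\|/\|x_i\|\to1$. Hence $\|g_i\|^2\ge\mu\Delta_i$ for some $\mu>0$ and all $i$. Let $q_i=\Delta_{i+1}/\Delta_i\in(0,1)$. The arithmetic-geometric mean inequality, used twice, and (2.6) give

$$\Big(\frac{\Delta_k}{\Delta_0}\Big)^{1/k}\le\frac1k\sum_{i<k}q_i\le1-\Big(\prod_{i<k}(1-q_i)\Big)^{1/k}\le1-c\mu.$$

Thus $\sum\|x_i\|<\infty$. Also $\sum|\log\gamma_i|<\infty$. Lemma 2.1 therefore applies to the run started at a sufficiently late index, and shows that $r_i\to0$.

In other words, $p_i=-H_ig_i$ equals $-x_i+o(\|x_i\|)$. By Taylor's theorem,

$$\frac{f(x_i+p_i)-f(x_i)}{\|x_i\|^2}\to-\frac12,\qquad\frac{g_i^Tp_i}{\|x_i\|^2}\to-1,\qquad\frac{\nabla f(x_i+p_i)^Tp_i}{\|x_i\|^2}\to0.$$

Since $\beta_1<1/2$ and $\beta_2>0$, the unit step satisfies (2.5) for all large $i$. From then on $\|x_{i+1}\|/\|x_i\|=r_i\to0$. ∎

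Our statement differs from the printed Theorem 2.3 of [14] in two respects. First, it spells out two conventions of Powell's algorithm: $H_0$ is positive definite, and the unit step is preferred. Second, [14] asserts convergence of the whole sequence $\{x_i\}$ even when there are several minimizers. In that case we prove only that $f(x_i)\to\min f$, so that every limit point is a minimizer. That case is excluded by (A1) and has no bearing on the superlinear result.

## 3. Necessary conditions for Q-superlinear convergence

We now consider direct prediction with the skipping rule of [14, Theorem 3.1]. Fix $\theta\in(0,\pi/2]$.

> Update (1.2) is made at iteration 0. At iteration $i\ge1$, let $j<i$ be the last iteration at which an update was made. If the lines spanned by $s_j$ and $s_i$ make an angle of at least $\theta$, update (1.2) is made. Otherwise $H_{i+1}=H_i$.

Let $U$ be the set of iterations at which an update is made. As in [14], we consider runs that are well defined and have $x_i\ne x_*$ for all $i$.

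The idea is that the action of $H_i$ is known on two vectors. The secant equation supplies one, and superlinear convergence supplies the other. When $i\in U$ the two are uniformly independent, so in the plane they determine $H_i$.

**Theorem 3.1** Let $n=2$ and let $f$ satisfy (A1). Consider such a run, with any symmetric $H_0$ and any real $\gamma_i$, and suppose that $x_i\to x_*$ Q-superlinearly.

(a) If $U$ is infinite, then $H_i\to A^{-1}$, and $\gamma_i\to1$ as $i\to\infty$ in $U$.

(b) If $f$ is quadratic, then $U$ contains at least one of any two consecutive indices.

Hence, on every positive definite quadratic in two variables, $\gamma_i\to1$ along a subsequence containing at least every second index. In particular, $\liminf|\gamma_i-1|=0$.

*Proof:* Translate so that $x_*=0$.

(a) Let $j<i$ be consecutive elements of $U$. Then $H_i=H_{j+1}$, so (1.3) and (1.1) give

$$H_iy_j=s_j,\qquad H_i(-g_i)=s_i. \tag{3.1}$$

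Let $i$, and with it $j$, tend to infinity. Superlinear convergence gives $s_i=-x_i+o(\|x_i\|)$. By (A1),

$$y_j=As_j+o(\|s_j\|),\qquad -g_i=-Ax_i+o(\|x_i\|)=As_i+o(\|s_i\|).$$

If $W_i$ is the $2\times2$ matrix with columns $s_j/\|s_j\|$ and $s_i/\|s_i\|$, then (3.1) reads

$$H_i\big(AW_i+o(1)\big)=W_i.$$

Since $|\det W_i|\ge\sin\theta$, the inverses $W_i^{-1}$ are bounded. Multiplying by them on the right gives $H_i(A+o(1))=I$. Thus $H_i\to A^{-1}$ along $U$. Every $H_m$ equals $H_i$ for the first $i\in U$ with $i\ge m$, so the whole sequence converges. For $i\in U$, take a unit vector $z_i$ orthogonal to $s_i$. As $A^{-1}$ is positive definite, (1.3) gives

$$\gamma_i=\frac{z_i^TH_{i+1}z_i}{z_i^TH_iz_i}\to1.$$

(b) Suppose that $i,i+1\notin U$, and let $j<i$ be the last update. The matrix $N=I-H_iA$ annihilates $s_j$, so its rank is at most one. Its range contains the nonzero vectors $x_{i+1}=Nx_i$ and $x_{i+2}=Nx_{i+1}$. Therefore $Nx_{i+1}=\nu x_{i+1}$ for some $\nu\ne0$.

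As long as the approximation remains $H_i$, each later step is parallel to $s_{i+1}$. Such a step fails the angle test, as $s_{i+1}$ did, and so the approximation again remains $H_i$. By induction, $x_{m+1}=\nu x_m$ for all $m>i$. This contradicts superlinear convergence. ∎

Theorem 3.1 of [14] asserts that the final conclusion holds for some $f$, and its proof takes $f=\frac12x^Tx$ on $R^2$. It is thus a special case of the theorem above. The further assumptions made there, that $\theta<\pi/6$ and that $\{\|H_i\|\}$ is bounded, are not needed.

Schnabel introduced the skipping rule to simplify his analysis, and noted that an exceptional case might arise without it. Such a case does arise, so the rule cannot be removed from the theorem.

**Example 3.2** Let $f=\frac12x^Tx$ on $R^2$, and use direct prediction with update (1.2) at every iteration. There is a nonterminating, Q-superlinearly convergent run in which all eigenvalues of all $H_i$ lie in $[1/2,2]$, while $\gamma_{2k}\to2$ and $\gamma_{2k+1}\to1/2$.

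*Proof:* Suppose that in some orthonormal basis $H_i=\operatorname{diag}(1,h_i)$ and $x_i$ is a nonzero multiple of $(1,t_i)$, where $h_i,t_i>0$ and $h_i\ne1$. Then $x_{i+1}=(I-H_i)x_i$ is a nonzero multiple of $(0,1)$, and

$$\|x_{i+1}\|/\|x_i\|\le|1-h_i|\min\{1,t_i\}. \tag{3.2}$$

The step $s_i=y_i$ is parallel to $(1,h_it_i)$. Pass to the orthonormal basis along $(1,h_it_i)$ and $(-h_it_i,1)$. By (1.3), $H_{i+1}$ and $x_{i+1}$ have the same form as before, with

$$t_{i+1}=\frac1{h_it_i},\qquad h_{i+1}=\gamma_ih_i\,\frac{1+h_it_i^2}{1+h_i^2t_i^2}. \tag{3.3}$$

We may therefore prescribe the $h_i$ and solve (3.3) for $\gamma_i>0$. Take $t_0=1$, $h_i=1/2$ for even $i$, and $h_i=1+1/i$ for odd $i$.

For even $i$ we have $t_{i+2}=t_ih_i/h_{i+1}\le t_i/2$. So $t_i\to0$ along the even indices, while $h_i\to1$ along the odd ones. By (3.2) the convergence is Q-superlinear. The last fraction in (3.3) tends to 1 along the even indices because $t_i\to0$, and along the odd ones because it lies between 1 and $1/h_i$. Hence $\gamma_ih_i/h_{i+1}\to1$, which gives the stated limits. ∎

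## 4. Relation of these proofs to earlier work

The necessity proof in [14] expands $x_{i+1}$ in two earlier steps and derives a trigonometric formula for the error ratio. It then follows several sequences of angles, appeals to results of Dennis and Moré [4], and repeats the analysis to allow for skipped updates. Section 3 replaces all of this by the observation that (3.1) forces $H_i$ to converge. The relation $-g_i=As_i+o(\|s_i\|)$, derived there in one line, is the easy direction of the characterization in [4]. Recovering a matrix from uniformly independent secant equations is a classical device; see Ortega and Rheinboldt [10]. Our contribution is to use the step equation as the second secant equation. The description of a planar run by one eigenvalue and one slope, used in Example 3.2, follows Powell [12]. A period-two pattern, for step lengths, appears in [8].

For local sufficiency, [14] extends a linear convergence theorem of Broyden, Dennis and Moré [2], refers to a thesis for the proof of the extension, and then appeals to the superlinear analysis in [2]. The later treatments of the unscaled method by Rodomanov and Nesterov [13] and by Jin and Mokhtari [7] also establish a linear rate before the superlinear one. Section 2 borrows three ingredients from this literature:

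- Preservation of relative eigenvalue bounds goes back to Fletcher [6]; see [13, Lemma 2.1].
- The decrease of the Frobenius error under projection is the mechanism of [2]; see also [7, Lemma 3.3].
- Bounds of the form $(K/j)^{j/2}$ come from [7, 13].

The simplification lies in how these are combined. Proving (2.3) first lets the mean value theorem replace the term-by-term perturbation estimates. Summability of $(K/j)^{j/2}$ then closes the induction with no linear convergence stage. This is also why neither $H_0-A^{-1}$ nor $\sum|\gamma_i-1|$ has to be small.

We claim no novelty for the proof of Theorem 2.3 apart from its use of Lemma 2.1. The argument is Powell's [11], written with the function $\psi$ of Byrd and Nocedal [3]. A recent account of the unscaled case in this form is given by Ding, Jin, Yang and Zhou [5]. Absorbing the scalings into $\Gamma_i$ is taken from [14], which credits the underlying idea to Spedicato.

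## 5. Summary and concluding remarks

Both halves of Schnabel's superlinear convergence result have short, direct proofs. Under (A1) and (A2), with $H_0$ positive definite, positive scalings with $\sum|\log\gamma_i|<\infty$ give Q-superlinear convergence. This holds locally for direct prediction, and globally for the line search method on convex functions with a bounded level set. Conversely, for direct prediction on a positive definite quadratic in two variables with the skipping rule, a nonterminating superlinear run must update at least every second iteration, and the scalings it uses must tend to 1. Without the rule, Example 3.2 shows that the scalings need not have 1 as a limit point.
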